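# The Exact Limiting Load of Linear Coded Caching in Dense Triangle-Free Networks with Two Relays per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files reaches its users through $H$ cacheless relays. Every user listens to a different pair of relays and can store a fraction $\mu\in(0,1)$ of the library. The users are thus the edges of a graph on the relays, and the complete graph gives the combination network with $r=2$. For every triangle-free graph we construct linear schemes, with coded and topology-dependent placement, whose max-link load approaches $(1-\mu)/(2\sqrt{\mu})$. We then show that on dense graphs, as $H,N\to\infty$, no linear scheme does better, even if it codes across files. This determines the limiting tradeoff of linear schemes, at every $\mu$, for all dense triangle-free networks. For the combination network with $r=2$, the limiting linear load is determined within a factor $\sqrt2$, and within a factor $1.061$ when $\mu\ge 1/2$.

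## I. Introduction

In a caching system, the users' memories are filled in a *placement phase*, before the demands are known. The demands are then served in a *delivery phase*. Maddah-Ali and Niesen (MAN) [1] showed that on a shared link, caches holding a fraction $\mu$ of the library keep the load at most $(1-\mu)/\mu$, however many users there are. This tradeoff is known within a factor $2$ [2].

Relays make the problem harder, because a user can remove interference in two ways. It can subtract cached content, or it can cancel the signal of one relay against that of another. The standard model is the *combination network* [3], which has one user for each $r$-subset of $H$ relays. The goal is to find the best joint use of the two mechanisms.

**Past Work.** Ji *et al.* [3] gave a cut-set converse for combination networks. The schemes of [4], [5] run a separate shared-link system at each relay. For $r=2$ and large $H$, their load tends to $(1-\mu)/(2\mu)$. Cancellation across relays was used in [6] for very small caches. That paper also gave converses, and some exact results, under uncoded placement.

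The closest work is by Wan, Ji, Piantanida and Tuninetti [7], who introduced coded placement adapted to the topology. Their scheme is exactly optimal for $\mu\ge 1-(H-r+1)/\binom Hr$. For $r=2$ this range shrinks to a point as $H$ grows, and their load tends to $(1-\mu^2)/(4\mu)$. The sequel [8] improves small coded caching gains and reports that the gap to the converse widens with $H$. To our knowledge, no exact load was known at any fixed $\mu\in(0,1)$ for large dense networks with two relays per user, even among linear schemes.

**Contributions.** We determine the whole limiting tradeoff of linear schemes for the dense triangle-free subnetworks of the combination network with $r=2$. The basic example has two groups of relays and one user for each choice of a relay from both groups. The optimal load grows as $\mu^{-1/2}$ for small $\mu$, whereas the loads above grow as $\mu^{-1}$.

- In our scheme, each user forms two combinations of its relay signals. The interference in both is aligned with the *same* cached symbols. The underlying identity is a noncommutative form of the classical link between Laplace equations and Darboux systems [9]. We realize it in a shuffle algebra [10] of partially commutative words [11]. As in private information retrieval [12], two parameters jointly single out the served user while each alone is uniformly distributed.
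- Our converse applies rank inequalities after tensoring the scheme with generic subspaces. Tensor products are a known source of linear rank inequalities [13]. The external tool we need is the min-max formula for noncommutative rank [14], [15].

We do not determine the exact load of the complete graph, and our converse does not cover nonlinear schemes.

Section II contains the model and the results. Section III proves achievability and Section IV proves the converse. Three lemmas are proved in the appendices.

## II. System Model and Main Results

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The complete bipartite graph with $h$ vertices on each side is $\mathcal K_{h,h}$.

### A. System Model

A network is a simple graph $\mathcal G$ on the relay set $[H]$. Its $K$ edges are the users, and we write $a\sim b$ if $\{a,b\}$ is a user. The server has files $F_1,\dots,F_N$, each consisting of $B$ symbols of a finite field $\mathbb F$.

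User $k$ stores a function $Z_k$ of the library with at most $MB$ symbols, and later requests file $d_k\in[N]$. The demand vector is revealed to all nodes. The server sends a message $X_a$ of at most $RB$ symbols to each relay $a$. Forwarding $X_a$ is optimal for the relay, so $R$ is the *max-link load*. For every demand vector, user $k=\{a,b\}$ must recover $F_{d_k}$ without error from $(Z_k,X_a,X_b)$.

A scheme is *linear* if all $Z_k$, and all $X_a$ for each demand vector, are linear functions of the library. Caches may mix different files. Encoders and decoders may depend arbitrarily on the demands. We denote by $R^\star_{\rm lin}$ the infimum of $R$ over all linear schemes, fields and file sizes.

### B. Main Results

Define
$$R_0(\mu):=\frac{1-\mu}{2\sqrt\mu}.$$

**Theorem 1.** *Let $\mu=M/N\in(0,1]$. If $\mathcal G$ is triangle-free, then $R^\star_{\rm lin}\le R_0(\mu)$. For every $\mathcal G$, we have $R^\star_{\rm lin}\le \sqrt2\,R_0(\mu)$.*

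**Theorem 2.** *If $\mathcal G$ contains $\mathcal K_{h,h}$ and $\nu:=(M+1)/N\le1$, then*
$$R^\star_{\rm lin}\ \ge\ R_0(\nu)-\frac{14}{\nu h}.$$

The two bounds meet in the limit.

**Theorem 3.** *Fix $\varepsilon>0$ and $\mu\in(0,1)$. Along any sequence of triangle-free networks with $K\ge\varepsilon H^2$, $H\to\infty$, $N\to\infty$ and $M/N\to\mu$,*
$$\lim R^\star_{\rm lin}=\frac{1-\mu}{2\sqrt\mu}.$$

*Proof.* By the Kővári–Sós–Turán theorem [16], a graph without $\mathcal K_{h,h}$ has $O(H^{2-1/h})$ edges for fixed $h$. So the networks eventually contain every fixed $\mathcal K_{h,h}$. Apply Theorems 1 and 2. ∎

**Corollary 1.** *For the combination network with $r=2$, as $H,N\to\infty$ and $M/N\to\mu\in(0,1)$,*
$$R_0(\mu)\le\liminf R^\star_{\rm lin}\le\limsup R^\star_{\rm lin}\le\min\Big\{\sqrt2,\ \frac{1+\mu}{2\sqrt\mu}\Big\}R_0(\mu).$$

*Proof.* Only the second term of the minimum needs an argument. For $r=2$, the linear scheme of [7, Thm. 1] has
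$$\frac MN=\frac{g-1}{2H-g-1},\qquad R=\frac{(H-1)(1-M/N)}{2g},\qquad 2\le g\le H-1.$$
Letting $g/H\to2\mu/(1+\mu)$ gives $R\to(1-\mu^2)/(4\mu)$. ∎

**Remark 1.** On $\mathcal K_{h,h}$, routing has load $h(1-\mu)/2$. By Theorem 3, the best linear coded caching gain is asymptotically $h\sqrt\mu$. The schemes of [4], [5] give $h\mu$. The scheme of [7], restricted to this subnetwork, gives $2h\mu/(1+\mu)$. The optimum thus replaces the harmonic mean of $\mu$ and $1$ by their geometric mean.

**Remark 2.** Take the combination network with $r=2$ and $\mu=1/2$. The cut-set method [3] divides a shared-link converse for $\binom x2$ users by $x$. The MAN load is $1/2$ for $x=2$, $2/3$ for $x=3$, and at most $1$ in general, so this method cannot exceed $1/4$. Corollary 1 places the limiting linear load in $[0.353,\,0.375]$.

## III. Proof of Thm. 1

In Sections III-A to III-C, the graph $\mathcal G$ is triangle-free. Fix a rational $\beta\in(0,1)$, an integer $\ell\ge3$, and a finite field $\mathbb F$ of characteristic $2$. We make no attempt to keep the file size small.

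### A. Coding Operators

Two words over the alphabet $[H]$ are *equivalent* if one is obtained from the other by repeatedly exchanging consecutive letters $a\sim b$. Let $\mathcal S$ be the space of finitely supported $\mathbb F$-valued functions on words that are constant on equivalence classes. It is graded by word length. Define
$$(fg)(u)=\sum_{\mathcal I}f(u_{\mathcal I})\,g(u_{\mathcal I^c}),\qquad(\delta_af)(u)=f(au),$$
where $\mathcal I$ runs over the sets of positions of $u$ and $u_{\mathcal I}$ is the corresponding subword. Put $(\iota_bf)(u)=f(u')$ if $u$ is equivalent to some word $bu'$, and $(\iota_bf)(u)=0$ otherwise.

**Lemma 1** (Appendix A).

1. *$\mathcal S$ is a commutative graded algebra, each $\delta_a$ is a derivation of degree $-1$, and $\delta_a\delta_b=\delta_b\delta_a$ if $a\sim b$.*
2. *$\iota_b$ is well defined, has degree $1$, and satisfies $\delta_b\iota_b=\mathrm{id}$. If $c\ne b$ and $c\not\sim b$, then $\delta_c\iota_b=0$.*
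3. *The subalgebra $\mathcal S'$ generated in degrees at most $\ell$ is closed under all $\delta_a$. It has finite dimension, and the dimensions of its graded parts do not depend on $\mathbb F$.*

Let $G=G_1\oplus\dots\oplus G_\ell$ be a graded vector space with $\dim G_{t-1}=\beta\dim G_t>0$. Grade the algebra $\mathcal A=\mathcal S\otimes\mathrm{End}(G)$ by total degree, and let $\delta_a,\iota_a$ act on its first factor. All degrees in $\mathrm{End}(G)$ exceed $-\ell$. Hence, for $n\le0$, the degree-$n$ part $\mathcal A_n$ is a finite subset of $\mathcal S'\otimes\mathrm{End}(G)$.

Signals live in the graded space $V=\mathcal S'\otimes G\otimes G'$. Here $G'$ is a finite-dimensional graded space with $\dim G'_{t-1}=\beta\dim G'_t>0$ on a long interval of degrees. Its only purpose is to fix dimensions. Since $V_n=\bigoplus_{i,t}\mathcal S'_i\otimes G_t\otimes G'_{n-i-t}$, a long enough interval gives
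$$\dim V_{-1}=\beta\dim V_0,\qquad\dim V_{-2}=\beta^2\dim V_0,\tag{1}$$
and each $G_t$ accounts for a fraction $1/\ell$ of $V_0$.

Elements $\phi\in\mathcal S'\otimes\mathrm{End}(G)$ act on the first two factors of $V$. Let $\partial_a$ denote $\delta_a$ acting on the first factor of $V$. As operators on $V$,
$$\partial_a\phi=\phi\,\partial_a+(\delta_a\phi).\tag{2}$$

### B. Interference Elimination with Common Decoders

**Example 1.** Let $x\in V_0$ be a subfile, and let each user $\{a,b\}$ cache $\partial_a\partial_bx$. If $X_a=\partial_ax$ for all $a$, then both $\partial_bX_a$ and $\partial_aX_b$ equal the cached vector.

Suppose user $\{1,2\}$ is to learn $Tx$, where $T\in\mathrm{End}(G)$ has degree $-2$. Put $q=\iota_2T$ and change $X_1$ to $(\partial_1+q)x$. By (2), user $\{1,b\}$ computes
$$\partial_bX_1-qX_b=\partial_1\partial_bx+(\delta_bq)x.$$
The last term is $Tx$ if $b=2$ and zero otherwise. All other combinations still equal cached vectors.

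The decoding coefficient $q$ depends on which user is served, so such transmissions cannot yet be superposed. We remove this dependence by using all possible caches and all possible decoders of a suitable form.

Let $\Omega$ be the finite set of all families of elements of $\mathcal A_{-1}$ indexed by the *ordered* pairs $a\sim b$. Fix $w\in\mathrm{End}(G)$ of degree $-2$. For $v\in\Omega$ and $k=\{a,b\}$, define
$$C^v_k=\partial_a\partial_b+v_{ab}\partial_a+v_{ba}\partial_b+w\ :\ V_0\to V_{-2}.\tag{3}$$
This is symmetric in $a$ and $b$.

**Lemma 2.** *Let $(\tau_{ab})$ be elements of $\mathrm{End}(G)$ of degree $-2$, indexed by the ordered pairs $a\sim b$. There is a permutation $\pi$ of $\Omega$ with the following property. For each $\rho\in\Omega$ there are linear maps $A_a:V_0\to V_{-1}$ and elements $p_a\in\mathcal A_0$ such that*
$$\partial_bA_a-\rho_{ab}A_b=p_a\,C^{\pi(\rho)}_{\{a,b\}}+\tau_{ab}\qquad\text{for all }a\sim b.\tag{4}$$

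*Proof.* Consider the following equations in $\rho,v\in\Omega$, $p_a\in\mathcal A_0$ and $q_a\in\mathcal A_{-1}$:
$$q_a=\rho_{ab}\,p_b+p_a\,v_{ba}\qquad(a\sim b),\tag{5}$$
$$p_a=1+\sum_{b\sim a}\iota_b(p_av_{ab}),\tag{6}$$
$$q_a=\sum_{b\sim a}\iota_b(\rho_{ab}q_b+p_aw+\tau_{ab}).\tag{7}$$
Call the component of an element in $\mathcal S_n\otimes\mathrm{End}(G)$ its part of *order* $n$. By (6) and (7), the order-$0$ parts of $p_a$ and $q_a$ are $1$ and $0$.

Fix $\rho$. Suppose $p,q$ are known up to order $n$, and $v$ up to order $n-1$. Since $p_a$ has order-$0$ part $1$, the order-$n$ part of (5) has a unique solution for the order-$n$ part of $v_{ba}$. Then (6) and (7) give the order-$(n+1)$ parts of $p$ and $q$. All these parts have the required total degree, so they vanish from order $\ell$ on. Thus the system has exactly one solution for each $\rho$.

If $v$ is fixed instead, the same induction applies, with (5) solved for $\rho_{ab}$. So the system also has exactly one solution for each $v$. It therefore defines a permutation $v=\pi(\rho)$.

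Since $\mathcal G$ has no triangle, the neighbors of $a$ are pairwise nonadjacent. Lemma 1 then turns (6) and (7) into
$$\delta_bp_a=p_av_{ab},\qquad\delta_bq_a=\rho_{ab}q_b+p_aw+\tau_{ab}.$$
Put $A_a=p_a\partial_a+q_a$. By (2),
$$\partial_bA_a-\rho_{ab}A_b=p_a\partial_b\partial_a+(\delta_bp_a)\partial_a+(q_a-\rho_{ab}p_b)\partial_b+(\delta_bq_a)-\rho_{ab}q_b.$$
Substituting the two derivatives and (5) gives (4). ∎

### C. Caching Scheme for Triangle-Free Networks

Let $\mu=\beta^2$. For $t\ge3$, split $G_t=G_t^\circ\oplus G_t^\bullet$ with $\dim G_t^\circ=\dim G_{t-2}$. This induces $V_0=V^\circ\oplus V^\bullet\oplus V^{\rm end}$. The part $V^{\rm end}$ comes from $G_1\oplus G_2$ and is a fraction $2/\ell$ of $V_0$.

Let $w_0$ map each $G^\circ_t$ isomorphically onto $G_{t-2}$ and vanish on the other summands. Take $w=\lambda w_0$ with $\lambda\in\mathbb F$. Call $v$ *bad* if some $C^v_k$ is not injective on $V^\circ$.

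Since $w_0$ is injective on $V^\circ$, some maximal minor of $C_k^v|_{V^\circ}$ is a nonzero polynomial in $\lambda$ of degree at most $\dim V_0$. By averaging, there is a $\lambda$ for which the fraction of bad $v$ is at most $K\dim V_0/|\mathbb F|$. As $\dim V_0$ does not depend on $\mathbb F$, we may choose $\mathbb F$ so that this fraction is at most $1/\ell$.

*Placement phase.* Choose positive integers $I,J$ with
$$2I/J=(1-\mu)/\beta^2.\tag{8}$$
File $F_n$ consists of subfiles $F_{n,j,v}\in V_0$, where $j\in[J]$ and $v\in\Omega$. User $k$ stores $C_k^vF_{n,j,v}$ for all $n,j,v$. By (1), $M/N=\mu$.

*Delivery phase.* By (8), $J\dim G^\bullet_t=2I\dim G_{t-2}$. Fix bases, and for each $t\ge 3$ match the basis vectors of $(G_t^\bullet)^J$ bijectively with those of $(G_{t-2})^{2I}$. The blocks of these bijections, extended by zero, form maps $T_{i,e,j}\in\mathrm{End}(G)$ of degree $-2$, where $i\in[I]$, $e\in\{1,2\}$ and $j\in[J]$. They have two properties.

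- (P1) For fixed $(i,e)$, the images of the $J$ maps $T_{i,e,j}$ are spanned by disjoint sets of basis vectors.
- (P2) For fixed $j$, the $2I$ vectors $T_{i,e,j}x$ determine the $V^\bullet$-component of $x\in V_0$.

For each user $k=\{a,b\}$ with $a<b$, and each $(i,j)$, apply Lemma 2 with $\tau_{ab}=T_{i,1,j}$, $\tau_{ba}=T_{i,2,j}$ and all other $\tau$'s zero. Denote the resulting permutation by $\pi_{kij}$ and the maps by $A_c^{kij\rho}$. For every $i\in[I]$ and $\rho\in\Omega$, the server sends to relay $c$
$$X_c^{i,\rho}=\sum_{k}\sum_{j\in[J]}A_c^{kij\rho}\,F_{d_k,\,j,\,\pi_{kij}(\rho)}\ \in V_{-1}.\tag{9}$$
It also routes to each user, uncoded, the $V^{\rm end}$-components of its requested subfiles and its requested subfiles with bad $v$.

User $k=\{a,b\}$, with $a<b$, computes $\partial_bX_a^{i,\rho}-\rho_{ab}X_b^{i,\rho}$. By (4), this is a known function of its cache plus
$$\sum_jT_{i,1,j}F_{d_k,\,j,\,\pi_{kij}(\rho)}.$$
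Exchanging $a$ and $b$ gives the same sum with $T_{i,2,j}$. By (P1), the user obtains each summand separately.

Each $\pi_{kij}$ is a permutation, so the user learns $T_{i,e,j}F_{d_k,j,v}$ for all $i,e,j,v$. By (P2), it knows the $V^\bullet$-component of every requested subfile. It has also received the $V^{\rm end}$-component. When $v$ is not bad, the cached vector $C^v_kF_{d_k,j,v}$ then determines the $V^\circ$-component.

*Max-link load.* The messages (9) contribute $I\beta/J$, and routing contributes at most $3K/\ell$. Hence
$$R\le\frac{1-\mu}{2\beta}+\frac{3K}\ell.\tag{10}$$
Letting $\ell\to\infty$ gives $R^\star_{\rm lin}\le R_0(\mu)$. Any other memory ratio can be approximated from below by squares of rationals.

### D. Generalization to Arbitrary Networks

For an arbitrary graph, define $\mathcal S$ with no exchanges of letters. Lemma 1, applied to the edgeless graph, gives $\delta_c\iota_b=0$ for all $c\ne b$. The $\partial_a$ no longer commute, so user $\{a,b\}$ uses two cache operators, $C^v_{ab}$ and $C^v_{ba}$, where
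$$C^v_{ab}=\partial_b\partial_a+v_{ba}\partial_b+w_{ab}.$$
Now $\mu=2\beta^2$, which we take below $1$.

In the proof of Lemma 2, set $p_a=1$, omit (6), and replace $w$ by $w_{ab}$ in (7). The same induction and expansion give $\partial_bA_a-\rho_{ab}A_b=C^{\pi(\rho)}_{ab}+\tau_{ab}$.

Take $\dim G_t^\circ=2\dim G_{t-2}$. For $a<b$, let the pair $(w_{ab},w_{ba})$ be $\lambda$ times a fixed isomorphism $G_t^\circ\to(G_{t-2})^2$ for each $t\ge3$, extended by zero. Section III-C, including (8) and (10), now applies with $C_k^v=(C^v_{ab},C^v_{ba})$. The load tends to $(1-\mu)/(2\beta)=\sqrt2R_0(\mu)$. ∎

## IV. Proof of Thm. 2

In a cut-set argument, each user in the cut is credited with the caches of the other users. Tensoring each user with a different generic subspace keeps these caches apart.

### A. Tensoring with Generic Subspaces

Fix a linear scheme of load $R$, and keep only the users of $\mathcal K_{h,h}$. We view them as an $h\times h$ array whose rows and columns are the relays. A *box* is a subarray, obtained by choosing any set of rows and any set of columns.

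Let $L$ be the $NB$-dimensional space of linear forms on the library. We identify files, caches and messages with the subspaces $W_n,Z_k,X_a\subseteq L$ spanned by their symbols. Decodability at $k=\{a,b\}$ gives
$$W_{d_k}\subseteq Z_k+X_a+X_b.\tag{11}$$
Let the demands be independent and uniform. Put $Y_k=Z_k+W_{d_k}$, so that $\dim Y_k\le\nu NB$.

Fix an integer $m\ge3$. For positive integers $n_1,n_2$, let $U_1,U_2$ be spaces of dimensions $mn_1,mn_2$. Give each row $a$ a generic $n_1$-dimensional subspace $P_a\subseteq U_1$, and each column $b$ a generic $n_2$-dimensional subspace $P_b\subseteq U_2$. *Generic* means spanned by the columns of a matrix of new independent indeterminates. Dimensions are taken over an algebraically closed extension of $\mathbb F$ containing them. For $k=\{a,b\}$ and a set $\mathcal B$ of users, put
$$P_k=P_a\otimes P_b,\qquad\Sigma(\mathcal B)=\sum_{k\in\mathcal B}Y_k\otimes P_k,\qquad\|\cdot\|=\frac{\dim(\cdot)}{NBn_1n_2}.$$

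For fixed subspaces $E_k\subseteq L$, the number $\|\sum_kE_k\otimes P_k\|$ is at most $m^2$. It does not decrease when $n_1$ or $n_2$ is replaced by a multiple, because direct sums of copies are specializations. It therefore converges as $n_1,n_2$ become more and more divisible, and "$\lim$" refers to this limit. The same holds for the intersection of two such sums.

For a uniformly random $s\times s$ box $\mathcal B$ and a uniformly random $k\in\mathcal B$, define
$$\xi_s=\lim\mathbb E\,\big\|\Sigma(\mathcal B)\cap(L\otimes P_k)\big\|\in[0,1].$$
The first lemma relates $\xi_s$ to the load, and the second relates it to the memory.

**Lemma 3** (Appendix B). $\displaystyle 2mR\ge\sum_{s=1}^h(1-\xi_s)$.

**Lemma 4** (Appendix C). *There are $\omega_1,\dots,\omega_h\ge0$ with $\sum_t\omega_t\le\nu$ such that, for all $s\in[h]$,*
$$\xi_s\le\nu+\frac4m+\sum_{t\le s}\Big(\frac{t^2}{m^2}-1\Big)^+\omega_t.$$

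### B. Bound on the Max-Link Load

Put
$$y_0=\nu^{-1/2},\qquad y_1=\frac{3y_0^2-1}{2y_0},\qquad\kappa=\frac{(y_0^2-1)^2}{2y_0}.$$
Then $1\le y_0\le y_1\le\frac32y_0$, and for $y\ge0$,
$$\kappa-(y^2-1)(y_1-y)=(y-y_0)^2\Big(y+\frac{y_0^2+1}{2y_0}\Big)\ge0.\tag{12}$$

If $h<3y_1$, then $14/(\nu h)>y_0>R_0(\nu)$ and there is nothing to prove. Otherwise take $m=\lfloor h/y_1\rfloor\ge3$ and $h'=\lfloor my_1\rfloor-1\le h$.

Keep only the terms $s\le h'$ in Lemma 3 and apply Lemma 4. The weight $\omega_t$ occurs $h'-t+1\le m(y_1-t/m)$ times. By (12),
$$2R\ge\frac{h'}m\Big(1-\nu-\frac4m\Big)-\nu\kappa\ \ge\ y_1(1-\nu)-\nu\kappa-\frac{2+4y_1}m.$$
A direct computation gives $y_1(1-\nu)-\nu\kappa=(1-\nu)y_0=2R_0(\nu)$. Since $m\ge h/(2y_1)$, the last term is at most $12y_1^2/h\le27/(\nu h)$. This proves Theorem 2. ∎

## Appendix A: Proof of Lemma 1

The product is the shuffle product, which is commutative and associative. Suppose two consecutive letters $a\sim b$ of $u$ are exchanged. Applying the same transposition to $\mathcal I$ replaces both subwords by equivalent ones, so $\mathcal S$ is closed under the product.

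Splitting the sum for $(fg)(au)$ according to whether the first position is in $\mathcal I$ gives the Leibniz rule. If $a\sim b$, then $f(abu)=f(bau)$, so $\delta_a$ and $\delta_b$ commute.

Deleting the first occurrence of $b$ preserves equivalence. Hence $\iota_b$ is well defined and $\delta_b\iota_b=\mathrm{id}$. If $c\ne b$ and $c\not\sim b$, the letters $b$ and $c$ never pass each other. So $cu$ is not equivalent to any $bu'$, and $\delta_c\iota_b=0$.

If $f$ is homogeneous of positive degree, the terms for $\mathcal I$ and $\mathcal I^c$ in $f^2$ cancel in characteristic $2$. Thus $\mathcal S'$ is generated by finitely many commuting elements of square zero, and has finite dimension. It is closed under $\delta_a$ by the Leibniz rule. It is obtained from its version over $\mathbb F_2$ by extension of scalars, so its graded dimensions do not depend on $\mathbb F$. ∎

## Appendix B: Proof of Lemma 3

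Fix the demands. In the *external* direct sum $\bigoplus_cX_c$, define for $k=\{a,b\}$
$$D_k=\{(x,x')\in X_a\oplus X_b:\ x+x'\in Y_k\}.$$
Put $\tilde D_k=D_k\otimes P_k$ and $\Delta(\mathcal B)=\dim\sum_{k\in\mathcal B}\tilde D_k$. For an $s\times s$ box $\mathcal B$ and $k\in\mathcal B$, put $e_k=\Delta(\mathcal B)-\Delta(\mathcal B\setminus\{k\})$. Let $\Delta_s$ and $\bar e_s$ be the averages of $\Delta(\mathcal B)$ and $e_k$ over demands, boxes and users.

*Growth of $\Delta_s/s$.* Let $\mathcal B-c$ be the box without the users of relay $c$. Put $D'_k=\tilde D_k\cap\sum_{j\in\mathcal B\setminus\{k\}}\tilde D_j$, which has codimension $e_k$ in $\tilde D_k$. Let $\Delta'$ be the rank function of the spaces $D'_k$. Every linear relation among the $\tilde D_k$, $k\in\mathcal B$, has all its terms in the $D'_k$. Therefore
$$\Delta(\mathcal B')=\Delta'(\mathcal B')+\sum_{k\in\mathcal B'}e_k\qquad\text{for all }\mathcal B'\subseteq\mathcal B.$$

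The projection onto the summand of relay $c$ kills $D'_k$ for $k\in\mathcal B-c$. So $\Delta'(\mathcal B)-\Delta'(\mathcal B-c)$ is at least the dimension of the projection of $\sum_{k\in\mathcal B}D'_k$. The $2s$ projections are jointly injective on this sum, and every user has two relays. Summing over $c$ gives
$$\sum_c\big[\Delta(\mathcal B)-\Delta(\mathcal B-c)\big]\ge\Delta'(\mathcal B)+2\sum_ke_k=\Delta(\mathcal B)+\sum_ke_k.\tag{13}$$

For $k=\{a,b\}$, the union of $\mathcal B-a$ and $\mathcal B-b$ is $\mathcal B\setminus\{k\}$. Submodularity gives
$$\Delta(\mathcal B)-\Delta(\mathcal B-a-b)\ge[\Delta(\mathcal B)-\Delta(\mathcal B-a)]+[\Delta(\mathcal B)-\Delta(\mathcal B-b)]-e_k.$$
Averaging and using (13), we get $\Delta_s-\Delta_{s-1}\ge\Delta_s/s+(s-1)\bar e_s$. For $s\ge2$ this reads
$$\frac{\Delta_s}s-\frac{\Delta_{s-1}}{s-1}\ge\bar e_s,$$
and $\Delta_1=\bar e_1$.

All $\tilde D_k$ lie in the sum of the $2h$ spaces $X_a\otimes P_a\otimes U_2$ and $X_b\otimes U_1\otimes P_b$. Each has dimension at most $RBmn_1n_2$. Hence
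$$2RBmn_1n_2\ge\Delta_h/h\ge\sum_{s=1}^h\bar e_s.\tag{14}$$

*Lower bound on $\bar e_s$.* Let $Q=\Sigma(\mathcal B\setminus\{k\})+Z_k\otimes P_k$. Apply the summation map $\bigoplus_cX_c\to L$, tensored with the identity, and reduce modulo $Q$. This kills $\tilde D_j$ for $j\in\mathcal B\setminus\{k\}$. By (11), it maps $\tilde D_k$ onto $(Q+W_{d_k}\otimes P_k)/Q$. So $e_k$ is at least the dimension of this quotient.

The space $Q$ does not depend on $d_k$, and $W_1+\dots+W_N=L$. The average of $e_k$ over $d_k$ is therefore at least
$$\tfrac1N\dim\big((Q+L\otimes P_k)/Q\big)=Bn_1n_2\big(1-\|Q\cap(L\otimes P_k)\|\big).$$
Now use $Q\subseteq\Sigma(\mathcal B)$, substitute into (14), and take the limit. ∎

## Appendix C: Proof of Lemma 4

We use the following result from [14, Thm. 1] and [15, Thm. 1.5]. Let $\mathcal M$ be a linear space of maps $U\to U'$ between finite-dimensional spaces over an infinite field $\mathbb K$, and let
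$$\varrho=\min_{U_0\subseteq U}\big(\operatorname{codim}U_0+\dim\mathcal MU_0\big).$$
Then the maximum rank in $\mathcal M\otimes\mathbb K^{n\times n}$ is at most $n\varrho$. Equality holds for some $n\le\varrho+1$, and hence for all its multiples. (Rectangular maps are padded with zeros.)

Given subspaces $E_1,\dots,E_s$ of a space $E$ and a set $\mathcal I\subseteq[s]$, apply this to the maps
$$(x_a)_{a\in\mathcal I}\mapsto\sum_a x_a\otimes z_a,\qquad x_a\in E_a,$$
parametrized by vectors $z_a\in\mathbb K^j$. If $T$ is the span of all components of elements of $U_0$, then $\mathcal MU_0=T\otimes\mathbb K^j$ and $U_0\subseteq\bigoplus(E_a\cap T)$. It follows that for generic $n$-dimensional subspaces $P_a$ of a $jn$-dimensional space,
$$\frac1n\dim\sum_{a\in\mathcal I}E_a\otimes P_a=\varphi_j(\mathcal I):=\min_{T\subseteq E}\Big(j\dim T+\sum_{a\in\mathcal I}\dim\frac{E_a+T}T\Big).\tag{15}$$
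This holds whenever $(j\dim E+1)!$ divides $n$.

**Lemma 5.** *Let $3\le m\le s$, let $T$ attain $\varphi_{m-1}([s])$, and write $\langle E'\rangle=\dim((E'+T)/T)$.*

1. *For every $a$, $\ \langle E_a\rangle\ge\varphi_{m-2}([s])-\varphi_{m-2}([s]\setminus\{a\})$.*
2. *Let $(m\dim E+1)!$ divide $n$. Let the $P_a$ be generic $n$-dimensional subspaces of an $mn$-dimensional space, and put $\Sigma=\sum_aE_a\otimes P_a$. If $E'_a\subseteq E_a$ and $E'_a\otimes P_a\subseteq\Gamma_a\subseteq\Sigma\cap(E\otimes P_a)$, then*
$$\dim\sum_a\Gamma_a\ge\frac ms\sum_a\dim\Gamma_a+\frac{s-m}s\,n\sum_a\langle E'_a\rangle.$$

*Proof.* 1) Let $\eta$ and $\eta'$ be the functions minimized in $\varphi_{m-1}([s])$ and $\varphi_{m-2}([s]\setminus\{a\})$. They are submodular on subspaces. Their difference $\eta(S)-\eta'(S)=\dim(E_a+S)$ is increasing in $S$. If $T'$ minimizes $\eta'$, then
$$\eta'(T+T')-\eta'(T')\le\eta'(T)-\eta'(T\cap T')\le\eta(T)-\eta(T\cap T')\le0.$$
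So $T+T'$ also minimizes $\eta'$. Using $T+T'$ in the definition of $\varphi_{m-2}([s])$ proves the claim.

2) Let bars denote reduction modulo $T$. By the choice of $T$, the minimum (15) for the $\bar E_a$ with $j=m-1$ is attained at the zero subspace. So the tensor products of the $\bar E_a$ with generic $n$-dimensional subspaces of an $(m-1)n$-dimensional space are independent.

The images of the $P_b$, $b\ne a$, modulo $P_a$ are such generic subspaces. Hence the sum $\bar E\otimes P_a+\sum_{b\ne a}\bar E_b\otimes P_b$ is direct. It follows that $\bar\Gamma_a\subseteq\bar E_a\otimes P_a$, and that the $\bar\Gamma_a$ are independent.

Any $m$ of the $P_a$ are independent, so any $m$ of the $\Gamma_a$ are too. Starting from these $m$ spaces, each further $\Gamma_a$ raises the dimension of the sum by at least $\dim\bar\Gamma_a\ge n\langle E'_a\rangle$. Average over the choice of the $m$ indices. ∎

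We now prove Lemma 4.

*Choice of the weights.* Let $\Psi(s_1,s_2)$ be $\lim\mathbb E\|\Sigma(\mathcal B)\|$ for a random $s_1\times s_2$ box, computed with $m-2$ in place of $m$. Put
$$c_1(s_1,s_2)=\Psi(s_1,s_2)-\Psi(s_1-1,s_2),\qquad c_2(s_1,s_2)=\Psi(s_1,s_2)-\Psi(s_1,s_2-1).$$

Add the users of the last row one at a time, in random order. The expected increment from the $i$-th user is at most $\nu$. By submodularity and exchangeability, it is nonincreasing in $i$, $s_1$ and $s_2$. Thus $c_1/s_2$ lies in $[0,\nu]$ and is nonincreasing in both arguments. The same holds for $c_2/s_1$.

Define
$$u_0=\nu,\qquad u_s=\frac{c_1(s,s)+c_2(s,s)}{2s},\qquad\omega_t=u_{t-1}-u_t.$$
Then $\omega_t\ge0$ and $\sum_t\omega_t\le\nu$. Adding a row and then a column gives
$$\Psi(s+1,s+1)-\Psi(s,s)\le c_1(s,s)+\tfrac{s+1}s\,c_2(s,s).$$
Averaging with the opposite order bounds this difference by $(2s+1)u_s$. Also $\Psi(1,1)\le u_0$. Summing,
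$$\Psi(s,s)\le\sum_{t=1}^s(2t-1)u_{t-1}=s^2u_s+\sum_{t\le s}t^2\omega_t.\tag{16}$$

*Bound on $\xi_s$.* If $s\le m$, the spaces $P_k$ in an $s\times s$ box are independent. Then $\Sigma(\mathcal B)\cap(L\otimes P_k)=Y_k\otimes P_k$, so $\xi_s\le\nu$.

Let $s>m$, and write $c_i=c_i(s,s)$. For a random $s\times s$ box, with parameter $m$, put $\Sigma=\Sigma(\mathcal B)$ and
$$\Phi=\lim\mathbb E\|\Sigma\|,\qquad\zeta=\lim\mathbb E\|\Sigma\cap(L\otimes P_a\otimes U_2)\|,$$
where $a$ is a random row of the box. The second limit exists because the $P_b$ of the box span $U_2$.

First fix $n_2$ and take $n_1$ sufficiently divisible. Apply Lemma 5 to the rows, with
$$E=L\otimes U_2,\qquad E'_a=E_a=\sum_bY_{\{a,b\}}\otimes P_b,\qquad\Gamma_a=\Sigma\cap(L\otimes P_a\otimes U_2).$$
By part 1 and (15), $n_1\langle E_a\rangle$ is at least the dimension that row $a$ adds to the other rows when $U_1$ has parameter $m-2$. Projecting $U_2$ onto $(m-2)n_2$ coordinates can only lower this increment. So its normalized expectation is at least $c_1$ in the limit. Part 2 gives
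$$\Phi\ge m\zeta+(s-m)c_1.\tag{17}$$

Next fix $n_1$ and take $n_2$ sufficiently divisible. Apply Lemma 5 to the columns, with $E=L\otimes U_1$ and $E_b=\sum_aY_{\{a,b\}}\otimes P_a$. For each row $a$, use
$$E'_b=Y_{\{a,b\}}\otimes P_a,\qquad\Gamma_b=\Sigma\cap(L\otimes P_a\otimes P_b).$$
Here $\sum_b\Gamma_b\subseteq\Sigma\cap(L\otimes P_a\otimes U_2)$. The subspace $T$ is the same for all $a$, and $\sum_a\langle Y_{\{a,b\}}\otimes P_a\rangle\ge\langle E_b\rangle$. Averaging over $a$, and bounding $\langle E_b\rangle$ as before, we get
$$\zeta\ge m\xi_s+\frac{s-m}s\,c_2.\tag{18}$$

Together, (17) and (18) give $\Phi\ge m^2\xi_s+(s-m)(c_1+\frac msc_2)$. Exchanging rows and columns and averaging the two inequalities yields
$$\Phi\ge m^2\xi_s+(s^2-m^2)u_s.$$

Finally, the projection from parameter $m$ to parameter $m-2$ has a kernel of normalized dimension $m^2-(m-2)^2\le4m$. So $\Phi\le\Psi(s,s)+4m$. With (16), this gives
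$$\xi_s\le u_s+\frac4m+\sum_{t\le s}\frac{t^2}{m^2}\,\omega_t.$$
Substituting $u_s=\nu-\sum_{t\le s}\omega_t$ completes the proof. ∎
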